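# Truthful and Stable Matching Loses Almost All Trade on a Path with Short Random Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-sided matching on a social network, agents exchange items and decide which neighbors to invite. Yang et al. showed that incentive compatibility, individual rationality and stability among mutual neighbors can be achieved together in all networks, and asked what optimality remains attainable. We show that these requirements can destroy almost all trade, even on average.

Suppose the market has one initiator, the actual network is a tree with $\ell$ leaves, and each of the $n$ agents accepts $k$ uniformly random items. Consider all mechanisms, including randomized ones, that meet the three requirements on every report profile, whether or not its reported edges are reciprocal. The expected number of agents who trade under at least one of them is at most $e^{36k\ell^2}$, independently of $n$. For $k\ge2$, Top Trading Cycle lets $\Omega(n)$ agents trade with high probability.

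On a path starting at the initiator, only $o(n)$ agents can trade in expectation when $k\le c\ln n$ and $c<1/12$. The logarithmic order is tight if the mechanism may be chosen for the realized profile.

## 1 Introduction

An exchange market on a social network grows through invitations. An invitee may compete with her inviter, so the classical Top Trading Cycle (TTC) mechanism gives agents a reason to hide their neighbors. Yang et al. [2022] addressed this with Leave and Share (LS). In all networks, LS is incentive compatible (IC), individually rational (IR), and stable against coalitions of mutual neighbors (Stable-CC). Their simulations leave a gap between LS and TTC in sparse networks. One may hope that a better mechanism with the same properties would close it.

However, the properties themselves forbid some trades that nobody opposes. Consider the path $1-2-3-4-5$, where agent 1 starts the market. Each agent accepts only the item of the next agent in the cycle
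$$1\to3\to5\to2\to4\to1 .$$
There is no competition, and everyone could have her first choice. Yet we will prove that every mechanism that is IC, IR and Stable-CC on all profiles makes no trade here.

We call this arrangement of five agents a *knot*. A mechanism can react to preferences in complicated ways, so a single bad profile would normally say little about its average performance. We overcome this by showing that, at every profile on a tree, each item transfer lies on a knot-free cycle of acceptable transfers. Few long cycles are knot-free when the tree has few leaves, and a market with short random lists has few short cycles. Almost nobody can then trade.

Our contributions are as follows.

- We give a necessary condition for an agent to trade on a tree. It holds for all deterministic or randomized mechanisms that are IC, IR and stable for pairs of neighbors on all profiles.
- For trees with $\ell$ leaves and random lists of length $k$, we bound the expected number of agents who can trade by $e^{36k\ell^2}$. For fixed $\ell$ and fixed $k\ge2$, every such mechanism obtains an $O(1/n)$ fraction of TTC's expected rank improvement.
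- On the path, we show that logarithmic list length is the threshold for what is attainable at a given profile. For $\ln n\ll k\ll n/\ln n$, with high probability some IC, IR and Stable-CC mechanism, chosen for that profile, lets almost everyone trade.

Table 1 shows that the loss comes from the combination of the requirements.

| Requirements besides IR | Agents who trade |
|---|---|
| Stable-CC | $n-O(n/\sqrt k)$ achievable |
| IC | $n-O(n/\sqrt k)$ achievable |
| IC and Stable-CC, with edges outside the path ruled out in advance | $n-O(n/\sqrt k)$ achievable |
| IC and Stable-CC on all profiles | at most $24ke^{12k}$ |

*Table 1: Expected trade on the path with random lists of fixed length $k$ and large $n$ (Theorems 7, 8 and 10).*

### 1.1 Related Work

Without invitations, TTC [Shapley and Scarf, 1974] is the only truthful, IR and Pareto optimal mechanism [Ma, 1994]. Kawasaki et al. [2021] proved that invitation incentives are incompatible with this combination. They and Zhang and Tang [2023] designed mechanisms for trees. The closest works are Yang et al. [2022], whose model and performance index we use, and Song et al. [2025], who weaken optimality to complete components and propose Connected Trading Cycles. The impossibility results in these papers show that an exact property fails at some small constructed profile. To our knowledge, no earlier result shows that all truthful and stable network mechanisms lose almost all trade in a random market.

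Frieze and Pittel [1995] and Knuth [1996] analyzed TTC under uniformly random rankings. Short random lists are a common model of large matching markets [Immorlica and Mahdian, 2005].

We borrow three techniques. Shortening preference lists one agent at a time goes back at least to Ma [1994]. On a path, knots are vincular patterns in a cyclic permutation [Li, 2021], and we count the cycles avoiding them by the generating-tree method [West, 1995]. Theorem 9 uses the standard device of deleting a largest non-expanding set [Krivelevich, 2019].

## 2 The Model

The agents are $N=\{1,\dots,n\}$, and agent $i$ owns item $h_i$. Her type $\theta_i=(\succ_i,r_i)$ consists of a strict preference over the items and a neighbor set $r_i\subseteq N\setminus\{i\}$. She may report any preference and any subset of $r_i$. Agent 1 is the initiator. An agent is *qualified* if she can be reached from agent 1 along reported edges.

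A *mechanism* $\pi$ maps each profile to a lottery over allocations. Unqualified agents keep their items, and their reports do not affect the lottery. Deterministic mechanisms are a special case. We say that $i$ *can receive* $h$ at $\theta$ if this happens with positive probability. She *trades* if she receives an item other than $h_i$.

The *list* of $i$ consists of the items she prefers to $h_i$, in order. We write lists by their owners, so $(x,y)$ means $h_x\succ_i h_y\succ_i h_i\succ_i\cdots$.

**Definition 1 (Individual Rationality).** A mechanism is IR if every agent always receives her own item or an item on her reported list.

**Definition 2 (Incentive Compatibility).** A mechanism is IC if for all $i$, $\theta_i$, $\theta_{-i}$, all $\theta_i'$ with $r_i'\subseteq r_i$, and all items $h$,
$$\Pr[\pi_i(\theta_i,\theta_{-i})\succeq_i h]\ \ge\ \Pr[\pi_i(\theta_i',\theta_{-i})\succeq_i h].$$

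For deterministic mechanisms this is Definition 4 of Yang et al. [2022]. As there, $\theta_i$ and $\theta_{-i}$ range independently. In particular, $r_i$ need not contain everyone who reports $i$, and our proof uses this. For lotteries we use the usual stochastic dominance extension [Bogomolnaia and Moulin, 2001].

**Definition 3 (Stability).** A set of agents *blocks* an allocation if they can redistribute their own items so that all of them are weakly better off and one is strictly better off. A mechanism is *Stable-CC* if no allocation it can produce is blocked by qualified agents who all report each other. It is *pairwise stable* if this holds for sets of two agents, at the profiles where reports between qualified agents are reciprocal.

We call a mechanism *admissible* if it is IR, IC and pairwise stable. LS is admissible. So is Swap With Neighbors (SWN), the version of TTC in which an agent may point only to herself and her reported neighbors [Yang et al., 2022].

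A *cycle* is a cyclic order on at least two agents, with $s(x)$ denoting the successor of $x$. It is *acceptable* if every member $x$ lists $h_{s(x)}$, and *executed* if every member $x$ receives $h_{s(x)}$. A member is *single-minded* if her list is $(s(x))$.

## 3 Impossibility Results

In this section, $T$ is a tree on $N$ rooted at agent 1, and $\ell$ is its number of childless agents, or leaves. "The path" means $1-2-\dots-n$, which has $\ell=1$. A profile is *on $T$* if everyone reports exactly her neighbors in $T$. We write $x\lhd y$ if $x$ is a proper ancestor of $y$.

**Definition 4 (Knot).** A cycle has a *knot* if it has members $v\lhd b\lhd u\lhd z$ such that:

1. walking along the cycle from $u$, we meet both $b$ and $z$ before $v$;
2. the successor $a=s(u)$ is neither $v$ nor a descendant of $v$.

The example in the introduction has $(a,v,b,u,z)=(1,2,3,4,5)$.

We repeatedly use three rules. The first follows from IR and the others from IC.

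- **Forcing.** An agent whose item goes to someone else receives an item on her list. If this happens to the first of several consecutive single-minded members, all of them receive their successors' items.
- **Persistence.** If $i$ can receive $h$, she still can after switching to a type that ranks $h$ first and has at least the same neighbors. Otherwise the new type would gain by reporting the old one.
- **Guarantee.** If dropping some neighbors would surely give $i$ an item at least as good as $h$, she surely receives such an item without dropping them.

**Theorem 1 (Impossibility for knots).** *Let $C$ be a cycle with a knot. At a profile on $T$ where all members of $C$ are single-minded, no admissible mechanism executes $C$ with positive probability.*

*Proof.* Suppose one does. Along $C$, the agents $a,b,v,u$ appear in this order, and $z$ lies between $a$ and $v$. We change only the types of $a,b,v,u$, as in Table 2. All other members stay single-minded.

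| | list of $a$ | list of $b$ | list of $v$ | list of $u$ | edges added to $T$ |
|---|---|---|---|---|---|
| $\theta^1$ | $(s(a))$ | $(s(b),u)$ | $(a,s(v))$ | $(a)$ | $a\leftrightarrow v,\ b\leftrightarrow u,\ u\to a$ |
| $\theta^2$ | $(s(a),v)$ | $(s(b),u)$ | $(a,s(v))$ | $(a,b)$ | $a\leftrightarrow v,\ b\leftrightarrow u,\ u\to a$ |
| $\theta^3$ | $(s(a),u)$ | $(s(b))$ | $(a)$ | $(a)$ | $a\leftrightarrow v,\ b\leftrightarrow u,\ u\leftrightarrow a$ |

*Table 2: The profiles in the proof of Theorem 1.*

**Step 1: $v$ can trade at $\theta^1$.** One at a time, let $a$ add $v$ to her neighbors, let $v$ add $a$, and let $u$ add $a$ and $b$. Then let $b$ add $u$ and switch to the list $(s(b),u)$. By persistence, the agent who moves can still receive her successor's item, and this forces all of $C$ to be executed. Finally let $v$ switch to $(a,s(v))$, which gives $\theta^1$. She could report her previous list, so by IC she can receive $h_a$ or $h_{s(v)}$.

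**Step 2: $u$ cannot trade at $\theta^1$.** Suppose $u$ can receive $h_a$. She still can after switching to $(a,b)$, and this forces $a$ to receive $h_{s(a)}$. By persistence, $a$ can receive $h_{s(a)}$ at $\theta^2$. In such an allocation $h_b$ goes to the predecessor of $b$, who is not $u$. We reach a contradiction by showing that $u$ surely receives $h_b$ at $\theta^2$.

First, let $v$ drop her children at $\theta^2$. Exactly her descendants become unqualified, and the remaining reports are reciprocal. Since $b$ keeps her item, $a$ cannot receive $h_{s(a)}$. Since $u$ keeps her item, $v$ cannot receive $h_{s(v)}$. Thus $a$ and $v$ either swap or both keep their items, and pairwise stability makes them swap. By the guarantee rule, $v$ surely receives $h_a$ at $\theta^2$.

Second, let $u$ drop her children and $a$ at $\theta^2$. Exactly her descendants become unqualified, including $z$, and the remaining reports are reciprocal. Suppose $u$ keeps her item in some resulting allocation. Then $b$ receives $h_{s(b)}$, since otherwise $\{b,u\}$ blocks. By forcing, every member from $b$ to the predecessor of $v$ receives her successor's item, so $v$ trades. Receiving $h_{s(v)}$ would force $u$ to trade, so $v$ receives $h_a$. Now $a$ trades, and $h_v$ has gone to the predecessor of $v$, who is not $a$. Hence $a$ receives $h_{s(a)}$.

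It follows that every member from $a$ to $v$ trades. This includes the unqualified agent $z$, which is impossible. So $u$ surely trades after dropping these neighbors, and by the guarantee rule she surely trades at $\theta^2$. As $h_a$ goes to $v$ there, she receives $h_b$. This is the desired contradiction.

**Step 3: a contradiction at $\theta^3$.** At $\theta^1$, giving $h_{s(v)}$ to $v$ would force $u$ to trade. By Steps 1 and 2, $v$ can therefore receive $h_a$. We apply persistence three times.

- Let $v$ switch to $(a)$. She can still receive $h_a$. This forces $b$ to trade and leaves $u$ with her own item, so $b$ receives $h_{s(b)}$.
- Let $b$ switch to $(s(b))$. She can still receive $h_{s(b)}$. This forces $v$ to receive $h_a$ and $a$ to receive $h_{s(a)}$.
- Let $a$ add $u$ and switch to $(s(a),u)$, which gives $\theta^3$. She can still receive $h_{s(a)}$, and this forces $v$ to receive $h_a$.

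However, suppose $u$ drops her children at $\theta^3$. The reports between qualified agents are reciprocal. Since $z$ is unqualified, $a$ cannot receive $h_{s(a)}$, so pairwise stability makes $a$ and $u$ swap. By the guarantee rule, $u$ surely receives $h_a$ at $\theta^3$, a contradiction. ∎

Theorem 1 concerns very special preferences. The next theorem turns it into a constraint on all profiles on $T$.

**Theorem 2 (Impossibility for trade outside knot-free cycles).** *Suppose that, under an admissible mechanism, $i$ can receive $h_j\ne h_i$ at a profile $\theta$ on $T$. Then there is a knot-free cycle with $s(i)=j$ that is acceptable at $\theta$.*

*Proof.* Put $x_0=j$ and $x_1=i$, and let $i$ switch to the list $(j)$. We maintain distinct agents $x_0,\dots,x_t$ and a profile on $T$ with three properties:

- it differs from $\theta$ only in the preferences of $x_1,\dots,x_t$;
- for $1\le p\le t$, agent $x_p$ has list $(x_{p-1})$ and listed that item at $\theta$;
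- $x_t$ can receive $h_{x_{t-1}}$.

For $t=1$, these hold by IR and persistence.

Take a possible allocation in which $x_t$ receives $h_{x_{t-1}}$. By forcing, $x_p$ receives $h_{x_{p-1}}$ for all $1\le p\le t$. So $h_{x_t}$ goes to some $y\notin\{x_1,\dots,x_t\}$. Her type is unchanged, so she lists $h_{x_t}$ at $\theta$. Let her switch to $(x_t)$. By persistence, she can still receive $h_{x_t}$. If $y\ne x_0$, set $x_{t+1}=y$ and continue.

Eventually $y=x_0$. We then have a cycle that is acceptable at $\theta$, has only single-minded members at the current profile, and can be executed there. By Theorem 1, it is knot-free. ∎

This cycle need not be one that the mechanism executes at $\theta$. For this reason, we need no assumption on how one agent's report affects the items of others.

**Theorem 3 (Knot-free cycles are rare).** *A given set of $L$ agents is the member set of at most $(2L^2)^{\ell-1}(12\ell^2)^L$ knot-free cycles. On the path, at most $12^L$ of the $(L-1)!$ cycles are knot-free.*

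*Proof.* We consider cyclic orders $\sigma$ on nonempty subsets $Y$ of the given set, allowing $|Y|=1$. Call $u\in Y$ *closed* if there are $v\lhd b\lhd u\lhd z$ in $Y$ satisfying condition 1 of Definition 4, and *open* otherwise. Let $o(\sigma)$ be the number of open agents, and put
$$W(Y)=\sum_{\sigma\text{ knot-free on }Y}2^{o(\sigma)}.$$

Suppose $\sigma$ is knot-free and $Z\subseteq Y$ contains all descendants in $Y$ of its elements. The induced order $\sigma|_Z$ has three properties.

(a) An agent closed in $\sigma|_Z$ is closed in $\sigma$.

(b) If $u\in Z$ has her $\sigma$-successor outside $Z$, she is open in $\sigma|_Z$. Otherwise her witnesses would form a knot in $\sigma$.

(c) $\sigma|_Z$ is knot-free. Indeed, the agent $u$ of a knot would have the same successor in $\sigma$ by (b), so $\sigma$ would have the same knot.

Let $\lambda\le\ell$ be the number of agents of $Y$ without descendants in $Y$. We prove by induction on $|Y|$ that
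$$W(Y)\le(2L^2)^{\lambda-1}(12\ell\lambda)^{|Y|},$$
which implies the theorem. For $|Y|=1$ we have $W(Y)=2$. Call an agent the *root* of a set if she belongs to it and is an ancestor of all its other elements.

**Case 1: $Y$ has a root $m'$, and $Z=Y\setminus\{m'\}$ has a root $m$.** By (b) and (c), each knot-free order on $Y$ arises from a knot-free order $\tau$ on $Z$ by inserting $m'$ just after an open agent.

Fix $\tau$, and write $Z\setminus\{m\}$ in a row, in the order met when walking from $m$. An open agent cannot be followed in this row by both an ancestor and a descendant, since she would be closed with $v=m$. Partition $Z\setminus\{m\}$ into at most $\ell$ chains of $\lhd$, and consider one chain.

Let $x_1,x_2,\dots$ be its open agents who are followed by no ancestor, numbered from the end of the row. Then $x_i\lhd x_1$ for $i>1$. Inserting $m'$ after $x_t$ closes every $x_i$ with $1<i<t$, because the walk from $x_i$ meets $x_1$ and $m$ before $m'$.

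Let $y_1,y_2,\dots$ be its other open agents, numbered in the same way. None is followed by a descendant, so $y_i\lhd y_t$ for $i<t$. Inserting $m'$ after $y_t$ closes every $y_i$ with $i<t$, because the walk from $y_i$ meets $m$ and $y_t$ before $m'$.

The only other position is just after $m$. Each insertion adds one open agent and reopens nobody. So the extensions of $\tau$ have total weight at most
$$2^{o(\tau)+1}\Big(1+\ell\big(1+1+\tfrac12+\tfrac14+\cdots\big)+\ell\big(1+\tfrac12+\tfrac14+\cdots\big)\Big)\le12\ell\cdot2^{o(\tau)}.$$
Thus $W(Y)\le12\ell\,W(Z)$. Since $Y$ and $Z$ have the same $\lambda$, the claim follows.

**Case 2: otherwise.** Let $Z$ be $Y$ with its root removed, if it has one. Then $Z$ has no root, so it splits into nonempty sets $Z_1,Z_2$ with no ancestor relation between them. Their parameters satisfy $\lambda_1+\lambda_2=\lambda$. The number of cyclic orders on $Z$ with given restrictions to $Z_1$ and $Z_2$ is
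$$\frac{(|Z|-1)!}{(|Z_1|-1)!\,(|Z_2|-1)!}\le L\binom{|Z|}{|Z_1|}.$$
The root has at most $L$ positions and adds one open agent. By (a) and (c),
$$W(Y)\le2L^2\binom{|Z|}{|Z_1|}W(Z_1)W(Z_2).$$
The claim follows from the induction hypothesis and $\binom{|Z|}{|Z_1|}\lambda_1^{|Z_1|}\lambda_2^{|Z_2|}\le\lambda^{|Z|}$. ∎

## 4 The Mechanism

We now show that many knot-free cycles on the path can be executed together. The construction serves to show that our bound has the right threshold. It is built around one given profile and is not meant for practical use.

A cycle is *increasing* if it has the form $x_1\to\dots\to x_L\to x_1$ with $x_1<\dots<x_L$. An agent is *quiet* if she lists no item of a path neighbor and no path neighbor lists hers.

**Definition 5 (Plan).** A *plan* consists of a profile $\theta^*$ on the path and disjoint increasing cycles that are acceptable at $\theta^*$ and whose members are quiet at $\theta^*$.

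An agent *deviates* if her report differs from her type in $\theta^*$. The *scan* of $x$ is the sequence $x+1,\dots,n,1,\dots,x$, stopped at the first deviating agent, if there is one.

> **Planned Cycles (PC)**
>
> 1. A member $x$ of a planned cycle is *licensed* if:
>    - (i) $x=n$ or $x$ reports $x+1$; and
>    - (ii) her scan meets no deviating agent, or stops at a member of her own cycle.
> 2. The *permitted* items of an agent $x$ are her own, those of her reported neighbors, and $h_{s(x)}$ if she is licensed.
> 3. Move each agent's non-permitted items to the bottom of her preference, and run TTC among the qualified agents.

Recall that in TTC each remaining agent points to the owner of her favorite remaining item. The resulting cycles, including self-loops, are executed and removed, and the process repeats.

PC is a mechanism in the sense of Section 2. Suppose $x$ is qualified and satisfies (i). Every agent in her scan is qualified, because agent 1 is qualified and each non-deviating $i<n$ reports $i+1$. So her license depends only on qualified reports. If she is licensed, her scan includes $s(x)$, because her cycle is increasing.

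Thus qualified agents point only to qualified agents. In the analysis we may therefore run step 3 on all of $N$ without changing what they receive.

## 5 Properties of Planned Cycles

We use two classical facts about TTC with strict preferences. No agent gains by misreporting her preference [Roth, 1982], and no set of agents blocks its allocation [Roth and Postlewaite, 1977].

**Theorem 4.** *For any plan, PC is IR and executes every planned cycle at $\theta^*$.*

*Proof.* An agent's own item is always permitted, which gives IR. At $\theta^*$ all members are licensed. Each is quiet, so her successor's item is the only permitted item on her list. ∎

**Theorem 5.** *For any plan, PC is IC on all profiles.*

*Proof.* An agent cannot affect her own qualification, so fix a qualified agent $w$ and the other reports. Let PC$^w$ be the variant in which $w$ counts as deviating whatever she reports.

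In PC$^w$, the permitted items of the other agents do not depend on $w$'s report. Her own permitted set can only shrink when she hides neighbors. By the truthfulness of TTC, reporting her true type is optimal for her in PC$^w$.

The two rules can differ only when $w$ reports $\theta^*_w$. We show that she then receives the same item under both.

**Agent $w$ belongs to a planned cycle $C$.** If nobody else deviates, all members of $C$ are licensed under both rules, and $C$ is executed. Otherwise let $y$ be the agent at whom $w$'s scan stops.

- If $y\in C$, every scan that stops at $w$ in PC$^w$ stops at $y$ in PC. So all licenses agree.
- If $y\notin C$, then $w$ is unlicensed under both rules. Being quiet, she keeps her item.

**Agent $w$ belongs to no planned cycle.** Let $I$ be the maximal interval of the path that contains $w$ and no member of a planned cycle.

- If another agent of $I$ deviates, every scan that reaches $w$ stops inside $I$ under both rules. So all licenses agree.
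- Otherwise, all permitted items listed by agents of $I$ belong to $I$, since members are quiet. Under both rules, $w$'s item is determined by the same run of TTC inside $I$. ∎

**Theorem 6.** *For any plan, PC is Stable-CC on all profiles.*

*Proof.* Let $S$ be a set of qualified agents who all report each other. For each of them, the items of $S$ and the item she receives are permitted. Step 3 preserves her ranking of permitted items. If $S$ blocked PC, it would block TTC under the modified preferences, which is impossible. ∎

## 6 Optimality Analysis

Following Yang et al. [2022], the *ascension* of an agent is the number of positions by which her new item ranks above her own. The index $D$ is the average ascension over all agents.

In the model of *random $k$-lists*, where $1\le k<n$, each agent independently lists a uniformly random set of $k$ items of other agents. The order within lists may be arbitrary.

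Let $A(\theta)$ be the number of agents who can trade at $\theta$ under at least one admissible mechanism. Different agents may use different mechanisms, chosen with knowledge of $\theta$. Every admissible mechanism satisfies $D\le kA(\theta)/n$.

**Theorem 7 (Main bound).** *On any tree with $\ell$ leaves, random $k$-lists satisfy $\mathbb E[A]\le e^{36k\ell^2}$. On the path, $\mathbb E[A]\le24ke^{12k}$.*

*Proof.* By Theorem 2, every agent counted by $A$ lies on an acceptable knot-free cycle. A fixed cycle of length $L$ is acceptable with probability $(k/(n-1))^L$. There are $\binom nL\le2(n-1)^L/L!$ possible member sets. Theorem 3 gives
$$\mathbb E[A]\le2^\ell\sum_{L\ge2}L^{2\ell-1}\frac{(12k\ell^2)^L}{L!}.$$
For $\ell=1$ this is at most $24ke^{12k}$. In general, $L^{2\ell-1}\le(2\ell-1)!\,e^L$ and $2^\ell(2\ell-1)!\le e^{3\ell^2}$. Hence $\mathbb E[A]\le\exp(3\ell^2+12e\,k\ell^2)\le e^{36k\ell^2}$. ∎

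Next we show that these markets do offer plenty of trade. For disjoint sets of agents $X$ and $Y$, independence of the lists gives
$$\Pr[\text{no agent of $X$ lists an item of $Y$}]\le e^{-k|X||Y|/n}.\tag{1}$$

**Theorem 8.** *Let $k\ge2$ and $\varepsilon=\sqrt{2/k}$. With probability tending to 1 as $n\to\infty$, random $k$-lists have the following properties.*

*(a) At least $n/150$ agents trade under TTC.*

*(b) For every $M\subseteq N$, TTC run on $M$ leaves fewer than $2\lceil\varepsilon n\rceil$ agents of $M$ with their own items.*

*Proof.* An agent keeps her item in TTC only after all items in the market that she lists have left.

(a) Let $R$ consist of the first $r=\lfloor n/36\rfloor$ agents to leave, breaking ties arbitrarily. If fewer than $r/4$ of them trade, at least $3r/4$ of them list only items of $R$. The probability that any set of size $r$ has this property is at most
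$$\binom nr2^r\Big(\frac rn\Big)^{3r/2}\le\Big(2e\sqrt{r/n}\Big)^r\le(e/3)^r\to0 .$$
Finally, $r/4\ge n/150$ for large $n$.

(b) Suppose at least $2\lceil\varepsilon n\rceil$ agents keep their items. The first $\lceil\varepsilon n\rceil$ of them to leave list no item of the last $\lceil\varepsilon n\rceil$. By (1), the probability that any two such disjoint sets exist is at most $3^ne^{-2n}\to0$. ∎

**Corollary 1.** *Fix $k\ge2$ and $\ell$. On trees with $\ell$ leaves and random $k$-lists, every admissible mechanism has $\mathbb E[D]=O(1/n)$, whereas TTC has $\mathbb E[D]=\Omega(1)$.*

Finally, we determine how long the lists must be on the path before the obstruction disappears.

**Theorem 9 (Logarithmic threshold).** *Consider random $k$-lists on the path.*

*(a) If $k\le c\ln n$ for a constant $c<1/12$, then $\mathbb E[A]=o(n)$.*

*(b) Suppose $k/\ln n\to\infty$ and $k=o(n/\ln n)$, and fix $\delta>0$. With probability tending to 1, there is a deterministic IR, IC and Stable-CC mechanism, depending on the realized profile, under which at least $(1-\delta)n$ agents trade at that profile.*

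*Proof.* Part (a) follows from Theorem 7. For (b), by Theorems 4–6 it suffices to find a plan whose cycles cover $(1-\delta)n$ agents.

Let $p=\lceil\log_2n\rceil$, $m=2p+1$, $q=\lfloor n/m\rfloor$ and $g=\lceil\delta q/12\rceil$. Cut the first $mq$ agents into $m$ consecutive blocks of size $q$. We use the following property.

(∗) Whenever $X$ and $Y$ are sets of $g$ agents in two different blocks, some agent of $X$ lists an item of $Y$.

By (1), it fails with probability at most $m^24^qe^{-kg^2/n}$. This tends to zero because $kq/n\to\infty$. Assume it holds.

We greedily choose disjoint acceptable increasing cycles with one agent in each block. Let $R_t$ be the set of unused agents in block $t$; these sets have equal size. We claim that another cycle exists whenever this size is at least $6g$.

Put $R'_m=R_m$. For $t=m-1,\dots,p+1$, suppose $R'_{t+1}$ has at least $5g$ agents. For $X\subseteq R_t$, let $\Gamma(X)$ be the set of agents in $R'_{t+1}$ whose items are listed by someone in $X$. Choose a largest $X_t\subseteq R_t$, possibly empty, with
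$$|X_t|\le2g\quad\text{and}\quad|\Gamma(X_t)|\le2|X_t|.$$
By (∗), every $X$ of size at least $g$ has $|\Gamma(X)|>4g$. Hence $|X_t|<g$, and $R'_t=R_t\setminus X_t$ has at least $5g$ agents. Moreover, every nonempty $Y\subseteq R'_t$ with $|Y|\le g$ has $|\Gamma(Y)|>2|Y|$, since otherwise $X_t\cup Y$ would be a larger choice.

Start from any agent of $R'_{p+1}$ and follow listed items block by block. The reached set at least doubles until it has $g$ agents, and afterwards it keeps at least $g$. Since $2^p\ge g$, all but fewer than $g$ agents of $R_{p+1}$ reach $g$ agents of $R_m$. By the same argument with directions reversed, all but fewer than $g$ are reached from $g$ agents of $R_1$.

Choose an agent with both properties. By (∗), one of the agents she reaches in $R_m$ lists the item of one of the agents in $R_1$ who reach her. This closes an increasing cycle and proves the claim.

The greedy process leaves at most $6gm+m\le\delta n/2+7m$ agents unused. The expected number of agents who are not quiet is at most $4k$. Discarding their cycles loses at most $4km=o(n)$ agents in expectation. By Markov's inequality, the remaining cycles form the required plan with probability tending to 1. ∎

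## 7 Conclusion

A mechanism that is IR, IC and pairwise stable on all profiles can make a transfer on a tree only if that transfer lies on an acceptable knot-free cycle. With a fixed number of leaves and random lists of fixed length, only a bounded expected number of agents can trade. In this regime, no refinement of Leave and Share that keeps its three properties can recover a constant fraction of TTC's gains.

Our bound gives no information about uniformly random full rankings or trees with many leaves. Also, the mechanism in Theorem 9(b) depends on the profile. How long the lists must be for a single admissible mechanism to serve most agents on the path remains open.

## A Relaxing the Requirements

TTC among the qualified agents is Stable-CC, so Theorem 8(b) gives the first row of Table 1. We prove the next two rows here.

**Theorem 10.** *Fix $k\ge2$. For random $k$-lists on the path and large $n$, an expected $n-O(n/\sqrt k)$ agents trade under (a) a mechanism that is IR and IC on all profiles, and (b) a mechanism that is IR, IC and Stable-CC on the restricted domain where $r_i\subseteq\{i-1,i+1\}$ for all $i$.*

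*Proof.* Let $m$ be the largest index such that every $i<m$ reports $i+1$. Both mechanisms below are IR.

(a) Run TTC on $\{1,\dots,m-1\}$, and let everyone else keep her item. An agent $i$ can change this set only by hiding $i+1$, which excludes her from it. So the mechanism is IC, and Theorem 8(b) gives the bound.

(b) The qualified agents are $1,\dots,m$. Call $i<m$ *free* if no path neighbor lists $h_i$. Run TTC among the free odd agents, TTC among the free even agents, and SWN among the other qualified agents.

Nobody in SWN would point to a free neighbor. So non-free agents receive what they would under SWN on all qualified agents, which is IC and Stable-CC [Yang et al., 2022].

A non-free agent cannot become free by misreporting, so she cannot gain. A free agent $i$ can change the free set of her own parity only by hiding $i+1$. She then keeps her item, since no neighbor lists it. Other misreports do not help her in TTC. This proves IC.

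Two blocking neighbors would list each other's items, so both would be non-free. They would then block SWN, which proves Stable-CC.

The expected number of non-free agents is at most $2k+1$. Applying Theorem 8(b) to the two free sets completes the proof. ∎
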